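# A Local Lemma for Diffusion Guidance: Satisfying Many Constraints in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be kept out of a forbidden set by adding the gradient of a noisy classifier to its denoiser. With many forbidden sets, the usual practice is to sum these gradients, and existing guarantees for this rule require constraints that do not interact. In this paper, we show how to weight the same gradients so that interacting constraints hold simultaneously. Say that two constraints conflict if their guidance vectors can form an obtuse angle. Suppose that each constraint conflicts with at most $\Delta\ge3$ others, and that the unguided model violates it with probability at most $(\Delta-1)^{\Delta-1}/\Delta^\Delta\approx 1/(e\Delta)$. With exact denoisers and classifiers, one run of our DDIM or DDPM sampler then satisfies every constraint with probability one. The dimension and the number of constraints are arbitrary, no product structure is needed, and the threshold is optimal. We also analyze a discretized sampler and give a polynomial-time implementation under a stronger condition. The weights come from the independence polynomial of the conflict graph, which obeys a comparison inequality along the denoising process.

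## 1 Introduction

Generative models are often asked to obey many requirements at once. A motion plan must avoid every collision, a molecule must avoid every steric clash, and an image must pass every filter on a long list. A good model rarely violates any one of these requirements, yet almost every sample may violate at least one. Rejection sampling can then take exponentially many trials, and training a model for each combination of requirements is impractical. It is natural to train one classifier per requirement and combine the classifiers during sampling. Little is known about when such a combination succeeds.

### 1.1 Composing guidance terms

Guidance steers a diffusion model along the gradient of a log class probability (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). For a single constraint and exact scores, the output lies in the support of the requested class. See Azangulov et al. (2025) for the stochastic sampler and Cao et al. (2026) for convex supports.

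For several constraints, Liu et al. (2022) proposed adding the guidance terms. Du et al. (2023) observed that the sum is generally not the score of the intended distribution, and a recent preprint exhibits conjunctions that send positive mass outside the data support (arXiv:2612.47173). Bradley et al. (2025) proved that the sum is correct when the conditions act on disjoint, independent blocks of coordinates. Markov chain and particle corrections (Du et al., 2023; Skreta et al., 2025) apply more broadly, but their exactness is asymptotic in the number of steps or particles. This leaves a basic question open:

> Given guidance for each constraint separately, when can one sampling trajectory be guaranteed to satisfy all of them?

### 1.2 Sampling with sparse conflicts

Let $p_*$ be a distribution on $\mathbb R^d$, and let $A_1,\dots,A_n$ be forbidden Borel sets. Write
$$V=\{1,\dots,n\},\qquad p_i=p_*(A_i),\qquad \Omega=\operatorname{supp}(p_*)\setminus\bigcup_{i\in V}A_i .$$
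Our goal is to generate a point of $\Omega$ when $\sum_i p_i$ may be arbitrarily large.

For events with sparse dependence, the existence of such a point is the subject of the Lovász local lemma (Erdős and Lovász, 1975) and its one-sided version (Erdős and Spencer, 1991). Shearer (1985) found the optimal criterion. The algorithms of Moser and Tardos (2010) and Kolipaka and Szegedy (2011) find a valid point by repeatedly resampling independent variables. A guided diffusion sampler has no such operation. It denoises all coordinates together and never goes back.

### 1.3 An overview of the results

- In Section 3, we give a guidance rule under which both DDIM and DDPM reach $\Omega$ almost surely, whenever Shearer's criterion holds for the graph of conflicting guidance vectors. The criterion cannot be improved for any tree, or as a function of the maximum degree. The DDPM result also tolerates weak conflicts between distant constraints.
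- In Section 4, we show that the rule preserves unrelated features. It can amplify a feature only by a factor determined by the constraints that conflict with that feature.
- In Section 5, we prove that polynomially many Euler steps suffice. If $p_i\le(40\Delta)^{-2}$ and non-adjacent guidance vectors are orthogonal, the weights can also be computed in polynomial time for fixed $\Delta$.
- In Section 6, we show that the additive rule can fail with probability exponentially close to one, at every guidance scale $\eta\ge1$, even when each constraint has only one conflict.

The closest idea we know is due to Harvey et al. (2018). They use the independence polynomial as a potential for rounding independent variables, obtaining a subexponential-time algorithm for Shearer's lemma. We use it as a barrier for a diffusion, under a sign condition on gradients in place of independence. Our weight computation adapts the coupling tree of Moitra (2019). We also use two devices that Wu et al. (2024) applied to guided Gaussian mixtures: following the Jacobian of the DDIM flow, and pathwise comparison of scalar SDEs.

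**Notation.** For a graph $G$ on $V$, the set $\Gamma[i]$ consists of $i$ and its neighbors, and $\Gamma[H]=\bigcup_{i\in H}\Gamma[i]$. A sum over $i\not\sim j$ runs over unordered pairs of distinct non-adjacent vertices. We write $f^I=\prod_{i\in I}f_i$.

## 2 Preliminaries

This section introduces the samplers and the guidance rule in continuous time. Discretization is treated in Section 5.

### 2.1 Diffusion samplers with guidance

Let $X\sim p_*$, and assume $\mathbb E e^{\langle y,X\rangle}<\infty$ for every $y$. Consider the observation process $tX+B_t$, where $B$ is an independent Brownian motion, and denote its path law by $\mathsf P$. Given the path up to time $t$, with current value $y$, the law of $X$ is
$$\pi_{t,y}(\mathrm dx)\propto \exp\big(\langle y,x\rangle-t\|x\|^2/2\big)\,p_*(\mathrm dx).$$
Its mean $m(t,y)$ is the denoiser. For a guidance field $u(t,y)$, the DDIM and DDPM samplers are, respectively,
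$$\frac{\mathrm dx_s}{\mathrm ds}=(m+u)(s^2,sx_s),\qquad x_0\sim\mathsf N(0,I_d),\qquad \widehat X=\lim_{s\to\infty}x_s/s,\tag{1}$$
$$\mathrm dY_t=(m+u)(t,Y_t)\,\mathrm dt+\mathrm dB_t,\qquad Y_0=0,\qquad \widehat X=\lim_{t\to\infty}Y_t/t.\tag{2}$$
These are the usual samplers started from pure noise, after a deterministic change of time and scale (see Montanari, 2023). For $u=0$, the solution of (2) has law $\mathsf P$.

For a Borel set $A$, let $f_A(t,y)=\pi_{t,y}(A)$. With $\nabla$ denoting the gradient in $y$, put
$$\mathcal L=\partial_t+\langle m,\nabla\rangle+\tfrac12\operatorname{tr}\nabla^2 .$$
Direct differentiation and martingale convergence give
$$\mathcal Lf_A=0,\qquad \nabla f_A=\operatorname{Cov}_{\pi_{t,y}}(\mathbf 1_A,X),\qquad f_A(t,Y_t)\to\mathbf 1_A(X)\quad\mathsf P\text{-a.s.}\tag{3}$$

The noisy classifier for constraint $i$ is $f_i=f_{A_i}$, so $f(0,0)=p$. Its guidance vector is $g_i=\nabla\log(1-f_i)$. The *additive rule* with scale $\eta$ is $u=\eta\sum_i g_i$. Throughout, the sampler has exact access to $m$, $f_i$ and $\nabla f_i$.

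### 2.2 Guidance by the independence polynomial

Fix a graph $G$ on $V$. For $U\subseteq V$ and $f\in[0,1]^V$, define
$$Z_U(f)=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}f^I,\qquad \mathcal S=\{f\in[0,1]^V: Z_U(f)>0\text{ for all }U\subseteq V\}.$$
The set $\mathcal S$ is Shearer's region. Separating the independent sets that contain a vertex $i\in U$ gives
$$Z_U=Z_{U\setminus i}-f_iZ_{U\setminus\Gamma[i]}.\tag{4}$$
The following facts are classical (Shearer, 1985; Scott and Sokal, 2005). Appendix A.1 contains proofs.

**Lemma 1.** *Let $f\in\mathcal S$ and $U\subseteq U'\subseteq V$.*

1. *We have $0<Z_{U'}\le Z_U\le1$. In particular, $Z_V\le 1-f_i$ for every $i$.*
2. *For every $H\subseteq V$, we have $Z_{U\setminus H}/Z_U\le Z_{U'\setminus H}/Z_{U'}$.*
3. *Suppose all degrees are at most $\Delta$, where $\Delta\ge3$, and $p_i\le p_\Delta:=(\Delta-1)^{\Delta-1}/\Delta^\Delta$ for all $i$. Then $p\in\mathcal S$, and*
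$$\frac{Z_{V\setminus H}(p)}{Z_V(p)}\le\Big(\frac{\Delta-1}{\Delta-2}\Big)^{|H|},\qquad \frac{Z_{V\setminus\Gamma[H]}(p)}{Z_V(p)}\le7^{|H|}.$$

We regard $Z_U$ as a function of $(t,y)$ through $f(t,y)$, and abbreviate $Z=Z_V$ and $Z_0=Z_V(p)$. On the relatively open set $\mathcal D=\{(t,y):f(t,y)\in\mathcal S\}$, our guidance rule is
$$u=\nabla\log Z=-\sum_{i}w_i\nabla f_i=\sum_i(1-f_i)w_i\,g_i,\qquad w_i=\frac{Z_{V\setminus\Gamma[i]}}{Z_V}.\tag{5}$$
It uses the same vectors as the additive rule, with scales that depend on the current classifier outputs. An isolated constraint receives scale one. On an isolated edge $\{1,2\}$, constraint 1 receives scale $(1-f_1)/(1-f_1-f_2)$. A run that leaves $\mathcal D$ or explodes counts as a failure.

## 3 Effect of guidance on constraint satisfaction

We require $G$ to record the pairs of constraints that pull against each other, up to an error.

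**Assumption 1.** The vector $p$ belongs to $\mathcal S$. For every pair $i\not\sim j$, there is an integrable function $\varepsilon_{ij}\ge0$ such that
$$\langle\nabla f_i(t,y),\nabla f_j(t,y)\rangle\ge-\varepsilon_{ij}(t)\qquad\text{for all }(t,y).$$
We put $\bar\varepsilon_{ij}=\int_0^\infty\varepsilon_{ij}(t)\,\mathrm dt$. The assumption holds *exactly* if every $\varepsilon_{ij}$ vanishes, that is, if $\langle g_i,g_j\rangle\ge0$ for all $i\not\sim j$.

**Remark 1.** The gradient condition covers the following settings.

- Let $p_*$ be a product measure, and let each constraint depend on a window of coordinates. Disjoint windows give orthogonal gradients. The same holds after a rotation, which the sampler need not know.
- Let $p_*$ be a ferromagnetic Ising model. By (3) and the FKG inequality, increasing events have coordinatewise nonnegative gradients. They need no edges between them, however strongly they are correlated.
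- Let $p_*=\mathsf N(0,(I_d-J)^{-1})$, where the symmetric matrix $J$ couples only neighboring pixels and $\|J\|\le\alpha<1$. For windows at distance at least $r\ge1$, one may take $\bar\varepsilon_{ij}\le4\alpha^r/(1-\alpha)$; see Appendix A.2.

Our results rest on one comparison inequality. On $\mathcal D$, define
$$a_U=\frac{\mathcal LZ_U}{Z_U},\qquad w_{ij}=\frac{Z_{V\setminus\Gamma[\{i,j\}]}}{Z_V},\qquad \kappa=\sum_{i\not\sim j}w_{ij}\,\varepsilon_{ij}.$$

**Lemma 2.** *Under Assumption 1, $a_V\ge a_U-\kappa$ on $\mathcal D$ for every $U\subseteq V$. In particular, $\mathcal LZ\ge-\kappa Z$.*

*Proof.* The polynomial $Z_U$ is affine in each variable, and no monomial contains two adjacent variables. Since $\mathcal Lf_i=0$, the chain rule and (4) give
$$a_U=\sum_{i\not\sim j,\ i,j\in U}\frac{Z_{U\setminus\Gamma[\{i,j\}]}}{Z_U}\,\langle\nabla f_i,\nabla f_j\rangle .$$
By Lemma 1(2), the coefficient of $\langle\nabla f_i,\nabla f_j\rangle$ in $a_V-a_U$ lies in $[0,w_{ij}]$. This proves the first claim. The second is the case $U=\varnothing$. ∎

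Inner products between adjacent constraints do not appear in this formula. This is why they can be arbitrary.

### 3.1 Effect on the DDIM sampler

**Theorem 1.** *Suppose Assumption 1 holds exactly, and run (1) with guidance (5). For almost every seed, the trajectory exists for all time and its output $\widehat X$ lies in $\Omega$. For every Borel set $A$,*
$$\mathbb P(\widehat X\in A)\le p_*(A\cap\Omega)/Z_0.\tag{6}$$

No regularity of the forbidden sets is needed. The proof, in Appendix B.1, uses $\mathcal LZ\ge0$ to bound the guided density by $Z/Z_0$ times the unguided density. Since $Z\le\min_i(1-f_i)$, this bound leaves no mass on a forbidden set as the noise vanishes.

### 3.2 Effect on the DDPM sampler

For the stochastic sampler, we can also handle conflicts that the graph omits. The proof is in Appendix B.2.

**Theorem 2.** *Under Assumption 1, run (2) with guidance (5). The output exists and lies in $\Omega$ with probability at least*
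$$1-\sum_{i\not\sim j}w_{ij}(p)\,\bar\varepsilon_{ij}.$$
*If the assumption holds exactly, this probability is one and (6) holds.*

### 3.3 Special case: graphs of bounded degree

Lemma 1(3) makes the two theorems explicit. Note that $p_\Delta>1/(e\Delta)$.

**Corollary 1.** *Suppose the gradient condition of Assumption 1 holds for a graph with degrees at most $\Delta$, where $\Delta\ge3$, and that $\max_i p_i\le p_\Delta$. Then DDPM with guidance (5) fails with probability at most $49\sum_{i\not\sim j}\bar\varepsilon_{ij}$. If all $\bar\varepsilon_{ij}$ vanish, both samplers succeed almost surely.*

For the Gaussian field in Remark 1, with $\alpha$ fixed, joining windows within distance $O(\log(n/\delta))$ reduces this failure bound to $\delta$.

No method can improve the threshold. We verify this in Appendix B.3, using the classical tree construction for Shearer's bound.

**Proposition 1.** *Let $G$ be a tree and let $q\in[0,1]^V\setminus\mathcal S$. There is an instance with $p_i\le q_i$ for all $i$, with $\langle\nabla f_i,\nabla f_j\rangle\equiv0$ for all $i\not\sim j$, and with $\Omega=\varnothing$. For every $\Delta\ge3$, any constant vector with entries above $p_\Delta$ lies outside $\mathcal S$ for some tree with degrees at most $\Delta$.*

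## 4 Effect of guidance on other features

The factor $1/Z_0$ in (6) can be exponential in $n$. For an individual feature, a much better bound holds. It is the analogue for guidance of a bound of Haeupler et al. (2011) for resampling algorithms.

**Theorem 3.** *Suppose Assumption 1 holds exactly. For a Borel set $A$, let $H_A$ be the set of $i$ for which $\langle\nabla f_A,\nabla f_i\rangle$ is negative somewhere. The DDPM output under (5) satisfies*
$$\mathbb P(\widehat X\in A)\le p_*(A)\,Z_{V\setminus H_A}(p)/Z_0 .$$
*Under the degree condition of Corollary 1, this is at most $p_*(A)e^{|H_A|/(\Delta-2)}$. If $\nabla f_A$ is everywhere orthogonal to every $\nabla f_i$, then $\mathbb P(\widehat X\in A)=p_*(A)$.*

Thus a feature with $O(\Delta)$ conflicts is amplified by at most a constant, however many constraints are imposed. The proof is in Appendix B.4.

## 5 Effect of guidance on the discretized process

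An implementation needs finitely many steps and a way to compute the weights. We address both for DDPM.

### 5.1 Computing the weights

The approximation scheme of Harvey et al. (2018) slows down sharply near the boundary of $\mathcal S$, which a guided trajectory may approach. We instead solve a least-squares problem built from (4).

Fix a vertex $i$ and a depth $\ell\ge1$. We grow a binary tree whose nodes are tuples $(U,U',I,J)$, starting from $(V,V\setminus\Gamma[i],\varnothing,\varnothing)$.

- If $U=U'$, the node is a *closed leaf*.
- If $U\ne U'$ and $|I|+|J|=\ell$, it is an *open leaf*.
- Otherwise, let $v$ be the smallest vertex in exactly one of $U$ and $U'$. If $v\in U$, create the children $(U\setminus v,U',I,J)$ and $(U\setminus\Gamma[v],U',I\cup\{v\},J)$, and record the equation
$$z_U=z_{U\setminus v}-f_vz_{U\setminus\Gamma[v]}.$$
If $v\in U'$, do the same with $(U',J)$ in place of $(U,I)$.

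Subject to the recorded equations and $z_V=1$, minimize
$$\mathcal E(z)=\sum_{\text{open leaves}}f^{I\cup J}\big(z_U^2+z_{U'}^2\big).$$
Take the minimizer of least norm and set $\widehat w_i=z_{V\setminus\Gamma[i]}$. If the equations are inconsistent, set $\widehat w_i=0$.

**Lemma 3.** *Let all degrees be at most $\Delta$, where $\Delta\ge3$. The tree has $O(n(e\Delta)^\ell)$ nodes and at most $2(e\Delta)^\ell$ open leaves. At each node, $I$ and $J$ are disjoint independent sets. For every $f\in\mathcal S$,*
$$|\widehat w_i-w_i|\le2\sum_{\text{open leaves}}f^If^J\Big(\frac{Z_{V\setminus\Gamma[I\cup J\cup\{i\}]}}{Z_V}\Big)^2.\tag{7}$$

The proof is in Appendix C.1. When non-adjacent gradients are orthogonal, each term of (7) is a product of two supermartingales. This controls the error along the whole trajectory.

### 5.2 Results for the Euler scheme

With $h=T/K$, $t_k=kh$ and independent $\xi_k\sim\mathsf N(0,I_d)$, let $\widehat Y_0=0$ and
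$$\widehat Y_{k+1}=\widehat Y_k+h\Big(m-\sum_i\widehat w_i\nabla f_i\Big)(t_k,\widehat Y_k)+\sqrt h\,\xi_k.\tag{8}$$

**Theorem 4.** *Let $p_*$ be supported in the ball of radius $R\ge1$ about the origin. Suppose Assumption 1 holds exactly, with degrees at most $\Delta$, where $\Delta\ge3$. For $\rho,\delta\in(0,1/2]$, put*
$$\Theta=\frac{ndR}{\rho\delta},\qquad T=\rho^{-2}\Big(\sqrt d+\sqrt{2n+2\log(5/\delta)}\Big)^2 .$$
*There is a universal constant $C$ with the following property. If $K\ge\Theta^C$, then (8) can be coupled with the output $\widehat X\in\Omega$ of Theorem 2 so that*
$$\mathbb P\big(\|\widehat Y_K/T-\widehat X\|\le\rho\big)\ge1-\delta$$
*in each of these cases:*

1. *We have $\max_i p_i\le p_\Delta$, and (8) uses the exact weights, set to zero outside $\mathcal D$.*
2. *We have $\max_i p_i\le(40\Delta)^{-2}$, non-adjacent gradients are orthogonal, and (8) uses the least-squares weights with $\ell=\lceil C\log\Theta\rceil$.*

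*The second case takes $\Theta^{O(\log\Delta)}$ arithmetic operations. If moreover $\max_i p_i\le(40\Delta)^{-3}$, then $\ell=\lceil C\log\Theta/\log\Delta\rceil$ suffices, and the cost is $(\Delta\Theta)^{O(1)}$.*

Each step evaluates the denoiser and each classifier once. If distinct support points are more than $2\rho$ apart, as for discrete data, rounding gives an exactly valid sample with probability at least $1-\delta$. The proof is in Appendix C.2.

## 6 An example where additive guidance fails

One might hope that a large constant scale could replace the weights in (5). Four points on the line rule this out. Fix $q\in(0,1/4]$, put $\beta=q/20$ and $b=\sqrt{1+\beta}$, and let
$$p_*=q(\delta_1+\delta_{-1})+(\tfrac12-q)(\delta_b+\delta_{-b}),\qquad A_1=[0,1],\qquad A_2=[-1,0].\tag{9}$$

**Proposition 2.** *Run DDPM on (9) with $u=\eta(g_1+g_2)$. There is $c(q)>0$ such that $\mathbb P(\widehat X=0)\ge c(q)$ for every $\eta\ge1$. Moreover, $\mathbb P(\widehat X=0)\to1$ as $\eta\to\infty$.*

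The unguided sampler succeeds with probability $1-2q$. Under strong additive guidance, the two terms push against each other and hold the sample at the origin, which violates both constraints. Appendix D contains the proof.

Now take the product of $n/2$ copies of (9). The conflict graph is a perfect matching, and the additive sampler treats the copies independently. Its success probability is at most $(1-c(q))^{n/2}$ for every $\eta\ge1$, even if $\eta$ depends on $n$. By Theorem 2, rule (5) succeeds with probability one.

## 7 Conclusion and discussion

Separate guidance terms can be combined so that one trajectory satisfies all constraints, up to the optimal threshold in the number of conflicts per constraint.

The results have three limitations. They assume exact denoisers and classifiers. They guarantee validity and bound the distortion, but do not assert that the output has law $p_*(\cdot\mid\Omega)$. Finally, our polynomial-time weights need orthogonality and $p_i=O(\Delta^{-2})$, although the number of denoising steps is polynomial up to $p_\Delta$. Whether efficient weights exist up to $p_\Delta$ remains open.

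## Appendix A. Proofs of preliminary facts

### A.1 Proof of Lemma 1

The first claim follows from (4), $Z_\varnothing=1$ and $Z_{\{i\}}=1-f_i$.

For the second, we induct on $|U'|$. By telescoping, it suffices to treat $H=\{i\}$. If $i\notin U$, the first claim applies. If $i\in U$, the induction hypothesis for $U\setminus i\subseteq U'\setminus i$ gives
$$\frac{Z_U}{Z_{U\setminus i}}=1-f_i\frac{Z_{U\setminus\Gamma[i]}}{Z_{U\setminus i}}\ge1-f_i\frac{Z_{U'\setminus\Gamma[i]}}{Z_{U'\setminus i}}=\frac{Z_{U'}}{Z_{U'\setminus i}} .$$

For the third, evaluate all polynomials at $p$. We prove by induction on $|U|$ that $Z_U>0$ and that, for $i\in U$,
$$\frac{Z_U}{Z_{U\setminus i}}\ge\begin{cases}1-1/\Delta&\text{if }i\text{ has at most }\Delta-1\text{ neighbors in }U,\\ 1-1/(\Delta-1)&\text{in all cases.}\end{cases}$$
Remove the $k$ neighbors of $i$ from $U\setminus i$ one at a time. Each has at most $\Delta-1$ neighbors in the current set, because $i$ is absent. Hence
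$$p_iZ_{U\setminus\Gamma[i]}/Z_{U\setminus i}\le p_\Delta\big(\Delta/(\Delta-1)\big)^k .$$
This is at most $1/\Delta$ for $k\le\Delta-1$, and equals $1/(\Delta-1)$ for $k=\Delta$. Equation (4) completes the induction.

Deleting one vertex therefore multiplies $Z_U$ by at most $(\Delta-1)/(\Delta-2)\le2$. Deleting $i$, if present, and then its remaining neighbors multiplies it by at most $2(\Delta/(\Delta-1))^\Delta\le27/4<7$. Both bounds follow by telescoping. ∎

### A.2 The Gaussian field in Remark 1

The posterior is $\mathsf N(\Sigma y,\Sigma)$ with $\Sigma=((1+t)I_d-J)^{-1}$. Thus $\nabla f_i=\Sigma v_i$, where $v_i$ is the gradient of the probability of $A_i$ with respect to the posterior mean. This vector is supported on the window of $A_i$. The formula $v_i=\mathbb E_\pi[\mathbf 1_{A_i}\Sigma^{-1}(X-\Sigma y)]$ gives $\|v_i\|^2\le\|\Sigma^{-1}\|\le2(1+t)$.

Expand $\Sigma^2=\sum_{k\ge0}(k+1)J^k(1+t)^{-k-2}$. Terms with $k<r$ do not connect the two windows, so
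$$|\langle\nabla f_i,\nabla f_j\rangle|\le2\sum_{k\ge r}(k+1)\alpha^k(1+t)^{-k-1}.$$
The integral over $t\ge0$ is at most $4\alpha^r/(1-\alpha)$. ∎

## Appendix B. Proofs for the continuous-time samplers

By Lemma 1(1), the set $\{f\in\mathcal S:Z_V(f)\ge c\}$ is closed for each $c>0$. The drifts are smooth on $\mathcal D$. A solution can therefore end at a finite time only if it becomes unbounded or $Z$ approaches zero.

### B.1 Proof of Theorem 1

In this proof, functions of $(t,y)$ are evaluated at $(s^2,sx)$, and $\nabla$ remains the gradient in $y$.

**Comparison of densities.** Let $\varphi_s$ be the density of $sX+\xi$, with $\xi$ an independent standard Gaussian. Then
$$\partial_s\varphi_s+\operatorname{div}_x(\varphi_sm)=0,\qquad \nabla_x\log\varphi_s=sm-x .$$
Using $Zu=\nabla Z$, we obtain
$$\begin{aligned}&\partial_s(\varphi_sZ)+\operatorname{div}_x\big(\varphi_sZ(m+u)\big)\\&\quad=\varphi_s\big[2s\,\partial_tZ+\langle x+sm,\nabla Z\rangle+s\operatorname{tr}\nabla^2Z+\langle sm-x,\nabla Z\rangle\big]=2s\varphi_s\mathcal LZ .\end{aligned}$$
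By Lemma 2, this is nonnegative on $\mathcal D$.

Let $\Phi_s$ be the flow of (1). It is a diffeomorphism from the open set of seeds that survive to time $s$ onto its image. By Liouville's formula, $(\varphi_sZ)(\Phi_s(x_0))\det D\Phi_s(x_0)$ is nondecreasing in $s$. Its initial value is $\varphi_0(x_0)Z_0$. The sub-probability density $q_s$ of surviving trajectories thus satisfies
$$q_s\le\varphi_sZ\,\mathbf 1_{\mathcal D}/Z_0.\tag{10}$$

**Global existence.** We use an integrability argument of the kind that keeps Bohmian trajectories away from nodes (Berndl et al., 1995). Along a trajectory,
$$\frac{\mathrm d}{\mathrm ds}\log Z=\frac{2s\,\partial_tZ+\langle x+sm,\nabla Z\rangle}{Z}+s\|u\|^2 .$$
On $\mathcal S$ we have $|\partial Z/\partial f_i|\le1$. Therefore
$$\|\nabla Z\|\le n\,\mathbb E_\pi\|X\|,\qquad |\partial_tZ|\le\tfrac n2\,\mathbb E_\pi\|X\|^2 .$$
The factor $Z$ in (10) cancels the denominators in $u$ and in the derivative of $\log Z$. Let $\zeta$ be the lifetime. For every finite $S$,
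$$\begin{aligned}&\mathbb E\int_0^{S\wedge\zeta}\Big[\Big(\frac{\mathrm d}{\mathrm ds}\log Z\Big)_-+\|m+u\|\Big]\mathrm ds\\&\quad\le\frac1{Z_0}\int_0^S\!\!\int\varphi_s\mathbf 1_{\mathcal D}\Big[2s|\partial_tZ|+\big(1+\|x+sm\|\big)\|\nabla Z\|+\|m\|\Big]\mathrm dx\,\mathrm ds .\end{aligned}$$
The right side is finite because $X$ has a finite second moment. Almost every trajectory is thus bounded on $[0,S\wedge\zeta)$, with $Z$ bounded away from zero. Hence $\zeta=\infty$ almost surely.

**The output.** For $x=sX+\xi$, we have $m-x/s=-\mathbb E[\xi\mid x]/s$. By (3), also $\|\nabla f_i\|\le\mathbb E[\|\xi\|\mid x]/s$. With (10), this gives
$$\mathbb E\Big\|\frac{\mathrm d}{\mathrm ds}\frac{x_s}{s}\Big\|=\frac1s\,\mathbb E\|m-x_s/s+u\|\le\frac{(n+1)\sqrt d}{Z_0s^2}.$$
So $x_s/s$ converges almost surely. For bounded continuous $\psi\ge0$, equation (10) and Lemma 1(1) imply, with $t=s^2$,
$$\mathbb E\psi(x_s/s)\le Z_0^{-1}\,\mathbb E_{\mathsf P}\Big[\psi(Y_t/t)\min_i\big(1-f_i(t,Y_t)\big)\Big].$$
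By (3), the right side tends to $Z_0^{-1}\mathbb E[\psi(X)\mathbf 1_\Omega(X)]$. This proves (6), and taking $A=\Omega^c$ finishes the proof. ∎

### B.2 Proof of Theorem 2

For $r>1/Z_0$, let $\zeta_r$ be the first time that $Z\le1/r$ or $\|Y\|\ge r$. Equation (2) has a unique solution up to $\zeta=\lim_r\zeta_r$. Put $\Lambda_t=\int_0^t\kappa(s,Y_s)\,\mathrm ds$.

**Lemma 4.** *Let $N\ge0$ be smooth on $\mathcal D$, with $\mathcal LN\le a_UN$ for some $U\subseteq V$. Then $e^{-\Lambda_t}(N/Z)(t,Y_t)$, stopped at $\zeta_r$, is a supermartingale.*

*Proof.* The product rule and Lemma 2 give
$$\big(\mathcal L+\langle\nabla\log Z,\nabla\rangle\big)\frac NZ=\frac{\mathcal LN-a_VN}{Z}\le\kappa\,\frac NZ .$$
The operator on the left is the generator of (2), so Itô's formula applies. ∎

Define a sub-probability measure by $\mathsf Q'(E)=\mathbb E[e^{-\Lambda_\zeta}\mathbf 1_E]$. We show that it is carried by successful runs, and then bound its missing mass.

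Fix $T$ and let $\sigma=T\wedge\zeta_r$. Up to $\sigma$, the guidance is bounded. Under $\mathsf P$, writing $B$ for the Brownian motion that drives the unguided equation,
$$\mathrm d\log Z=\langle u,\mathrm dB\rangle+\big(a_V-\|u\|^2/2\big)\mathrm dt .$$
By Girsanov's theorem and Lemma 2, the law of the stopped guided path has density
$$\frac{Z(\sigma,Y_\sigma)}{Z_0}\exp\Big(-\int_0^\sigma a_V\,\mathrm dt\Big)\le\frac{Z(\sigma,Y_\sigma)}{Z_0}\,e^{\Lambda_\sigma}$$
with respect to that of the stopped unguided path. For every event $E$ determined by the stopped path, it follows that
$$\mathsf Q'(E)\le Z_0^{-1}\,\mathbb E_{\mathsf P}[\mathbf 1_EZ(\sigma,Y_\sigma)].\tag{11}$$
In particular,
$$\mathsf Q'(\zeta_r\le T)\le Z_0^{-1}\Big(\frac1r+\mathsf P\big(\sup_{t\le T}\|Y_t\|\ge r\big)\Big)\longrightarrow0 ,$$
so $\mathsf Q'(\zeta<\infty)=0$.

Let $E$ depend on the path up to a fixed time $T_0$, and take $T\ge T_0$. Apply (11) to $E\cap\{\zeta_r>T\}$ and bound $Z$ by $\min_i(1-f_i)$. Sending first $r$ and then $T$ to infinity, we obtain from (3) that
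$$\mathsf Q'(E)\le Z_0^{-1}\,\mathsf P\big(E\cap\{\lim_tY_t/t\in\Omega\}\big).\tag{12}$$
By the monotone class theorem, (12) holds for every measurable set of paths. Hence $\mathsf Q'$ is carried by successful runs, and the success probability is at least its total mass.

Finally, apply Lemma 4 with $N=Z_{V\setminus\Gamma[\{i,j\}]}$. Fatou's lemma gives $\mathbb E[e^{-\Lambda_t}w_{ij}(t,Y_t)\mathbf 1_{t<\zeta}]\le w_{ij}(p)$. Therefore
$$1-\mathbb Ee^{-\Lambda_\zeta}=\mathbb E\int_0^\zeta\kappa\,e^{-\Lambda_t}\mathrm dt\le\sum_{i\not\sim j}w_{ij}(p)\,\bar\varepsilon_{ij}.$$
In the exact case $\Lambda\equiv0$, so $\mathsf Q'$ is the guided path law and (12) implies (6). ∎

In the exact case, Fatou's lemma also shows that $N/Z$ in Lemma 4 is a supermartingale on all of $[0,\infty)$. We use this below.

### B.3 Proof of Proposition 1

Choose a minimal set $U$ with $Z_U(q)\le0$. It is connected, since $Z_U$ factors over components. Root it at a vertex $o$, let $U_v$ be the subtree rooted at $v$, and put $x_v=1-Z_{U_v}(q)/Z_{U_v\setminus v}(q)$. By (4),
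$$x_v\prod_{c\text{ child of }v}(1-x_c)=q_v.\tag{13}$$
Minimality gives $0\le x_v<1$ for $v\ne o$, and $x_o\ge1$.

Let $p_*$ be uniform on $[0,1]^V$. Take $A_v=\varnothing$ for $v\notin U$, and otherwise
$$A_v=\{X_v\le x_v,\ \ X_c>x_c\text{ for every child }c\text{ of }v\}.$$
Then $p_*(A_v)\le q_v$ by (13). Non-adjacent constraints use disjoint coordinates, and every posterior is a product measure, so their gradients are orthogonal. Given a point of the cube, start at $o$ and move to a child $c$ with $X_c\le x_c$ for as long as one exists. The point belongs to $A_v$ for the last vertex $v$ reached. Hence $\Omega=\varnothing$.

Suppose the constant vector with value $q_0>p_\Delta$ belonged to $\mathcal S$ for every complete $(\Delta-1)$-ary tree. By (13), the iteration $x\mapsto q_0/(1-x)^{\Delta-1}$, started at zero, would increase and stay below one. Its limit would satisfy $x(1-x)^{\Delta-1}=q_0$. The maximum of the left side on $[0,1]$ is $p_\Delta$, a contradiction. ∎

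### B.4 Proof of Theorem 3

Let $U=V\setminus H_A$ and $N=f_AZ_U$. By (3) and (4),
$$\mathcal LN=a_UN-\sum_{j\in U}Z_{U\setminus\Gamma[j]}\langle\nabla f_A,\nabla f_j\rangle\le a_UN .$$
Since $Z_U\ge Z$, Lemma 4 gives $\mathbb Ef_A(t,Y_t)\le p_*(A)Z_U(p)/Z_0$. By (3) and (12), $f_A(t,Y_t)\to\mathbf 1_A(\widehat X)$ almost surely. This proves the first claim, and Lemma 1(3) gives the second. For the last, apply the first claim to both $A$ and $A^c$. ∎

## Appendix C. Proofs for the discretized process

### C.1 Proof of Lemma 3

Write $H=I\cup J$. A vertex enters $I$ only while it lies in $U$, and its neighbors are then removed from $U$. So $I$ is independent, and likewise $J$. Once a vertex has been processed, it lies in neither $U$ nor $U'$ and is never processed again. Hence $I\cap J=\varnothing$, different leaves have different sets $H$, and the nodes sharing one set $H$ form a chain of at most $n+1$ nodes.

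By induction along the tree, $H\cup\{i\}$ is connected, and both $U$ and $U'$ contain
$$W=V\setminus\Gamma[H\cup\{i\}].$$
A graph with degrees at most $\Delta$ has at most $(e\Delta)^{k-1}$ connected sets of size $k$ through a given vertex (Borgs et al., 2013). There are thus at most $2(e\Delta)^k$ choices of $H$ of size $k$. This proves both counting claims.

For $f\in\mathcal S$, the vector $z^*_U=Z_U/Z_V$ is feasible by (4). Let $z$ be the minimizer, and define
$$D(U,U')=z^*_Uz_{U'}-z^*_{U'}z_U .$$
Both vectors satisfy the recorded equations. So the value of $D$ at an internal node equals its value at the first child minus $f_v$ times its value at the second. At the root $D=\widehat w_i-w_i$, and at closed leaves $D=0$. By Cauchy–Schwarz and the minimality of $z$,
$$|\widehat w_i-w_i|\le\sum_{\text{open leaves}}f^H|D(U,U')|\le\sqrt{\mathcal E(z^*)\,\mathcal E(z)}\le\mathcal E(z^*).$$
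Lemma 1(1) gives $Z_U,Z_{U'}\le Z_W$, which proves (7). ∎

### C.2 Proof of Theorem 4

Let $Y$ be the continuous guided process, and let $b_t$ be its drift. For $t\in[t_k,t_{k+1})$, let $\widehat b_t$ be the drift of (8) evaluated at $(t_k,Y_{t_k})$. Note that $T\le\Theta^{O(1)}$.

**Step 1: the finite horizon.** Lemma 1(3) gives $1/Z_0\le2^n$. By (12) and Gaussian concentration,
$$\mathbb P\big(\|Y_T/T-\widehat X\|>\rho\big)\le2^n\exp\big(-(\rho\sqrt T-\sqrt d)^2/2\big)\le\delta/5 .$$

**Step 2: reduction to the drift error.** Let $\tau$ be the first time that $\int_0^t\|\widehat b_s-b_s\|^2\mathrm ds$ reaches $(\delta/5)^2$. Change measure by the stochastic exponential of $\int_0^{\tau\wedge T}\langle\widehat b-b,\mathrm dB\rangle$. By Pinsker's inequality, this changes probabilities by at most $\delta/10$. Under the new measure, $Y$ follows the interpolated Euler scheme until $\tau\wedge T$. Consequently,
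$$\operatorname{TV}(Y_T,\widehat Y_K)\le\delta/5+\mathbb P(\tau<T).$$
It remains to show that $\mathbb P(\tau<T)\le3\delta/5$.

**Step 3: the time step.** By Lemmas 4 and 1(3), each $w_i(t,Y_t)$ is a nonnegative supermartingale starting at a value at most 7. By the maximal inequality, with probability at least $1-\delta/5$ all weights stay below $M=35n/\delta$ for all time. Also, the probability that $\|B_t-B_{t_k}\|>h^{1/4}$ within some step is at most $4dK\exp(-1/(2d\sqrt h))$. This is at most $\delta/5$ for large $C$. We work outside these two exceptional events.

For $t\in[t_k,t_{k+1})$, we then have
$$\|Y_t-Y_{t_k}\|+Rh\le\omega:=3nMRh+h^{1/4}.$$
If $|\psi|\le1$, the function $\mathbb E_{\pi_{t,y}}\psi$ has gradient of norm at most $R$ and time derivative of size at most $R^2$. Between $(t_k,Y_{t_k})$ and $(t,Y_t)$, the quantities $f_i$, $m$ and $\nabla f_i=\mathbb E_\pi[\mathbf 1_{A_i}X]-f_im$ therefore change by at most $R\omega$, $R^2\omega$ and $3R^2\omega$, respectively.

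On $\mathcal S$, equation (4) and Lemma 1(2) give
$$\frac{\partial\log Z}{\partial f_j}=-w_j,\qquad 0\le\frac{\partial\log w_i}{\partial f_j}\le w_j .$$
For large $C$, we have $nR\omega\le1/(4M)$. Follow the segment from $f(t_k,Y_{t_k})$ to $f(t,Y_t)$. As long as it stays in $\mathcal S$ with all weights at most $2M$, the quantities $\log Z$ and $\log w_i$ change by at most $2MnR\omega\le1/2<\log2$. By continuity, the whole segment has these properties. Each $w_i$ thus changes by at most $4M^2nR\omega$. Adding the contributions yields
$$\|\widehat b_t-b_t\|\le8n^2M^2R^2\omega+nR\max_i|\widehat w_i-w_i|(t_k,Y_{t_k}).\tag{14}$$
For large $C$, the first term is below $\delta/(10\sqrt T)$. This proves the first case.

**Step 4: the approximate weights.** Assume now that non-adjacent gradients are orthogonal. Then $\mathcal Lf^{I'}=0$ for every independent set $I'$. Fix $i$ and an open leaf, with $W$ as in Appendix C.1. Every monomial of $f^IZ_W$ or $f^JZ_W$ is indexed by an independent set. By Lemma 4 with $U=\varnothing$,
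$$M_I=f^IZ_W/Z\qquad\text{and}\qquad M_J=f^JZ_W/Z$$
are nonnegative supermartingales along $Y$. By conditional Cauchy–Schwarz, so is
$$S_i=\sum_{\text{open leaves}}\sqrt{M_IM_J}.$$
Put $\theta=7e\Delta\sqrt{\max_jp_j}$. By Lemmas 1(3) and 3, the initial value of $S_i$ is at most
$$2(e\Delta)^\ell(\max_jp_j)^{\ell/2}\,7^{\ell+1}=14\theta^\ell .$$
Equation (7) gives $|\widehat w_i-w_i|\le2S_i^2$. By the maximal inequality, with probability at least $1-\delta/5$,
$$\sup_t\max_i|\widehat w_i-w_i|(t,Y_t)\le2\big(70n\theta^\ell/\delta\big)^2 .$$
If $\max_jp_j\le(40\Delta)^{-2}$, then $\theta\le1/2$. If $\max_jp_j\le(40\Delta)^{-3}$, then $\theta\le\Delta^{-1/2}$. In either case, the stated depth makes the second term of (14) smaller than $\delta/(10\sqrt T)$. Hence $\mathbb P(\tau<T)\le3\delta/5$.

Each weight requires one linearly constrained least-squares problem of size $O(n(e\Delta)^\ell)$. Taking $K=\lceil\Theta^C\rceil$ gives the operation counts. ∎

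## Appendix D. Proof of Proposition 2

Up to a common factor, the posterior masses of $\pm1$ are $e^{\pm y}$. The total masses of the inner and outer pairs are
$$S_{\rm in}=2\cosh y,\qquad S_{\rm out}=\frac{1-2q}{q}\,e^{-\beta t/2}\cosh(by).$$
With $S=S_{\rm in}+S_{\rm out}$, we have $m=\partial_y\log S$ and $(1-f_1)(1-f_2)=(1+S_{\rm out}S)/S^2$. Differentiating gives
$$g_1+g_2=\frac{S_{\rm out}S_{\rm in}\,(b\tanh(by)-\tanh y)-2m}{1+S_{\rm out}S}.$$
This function and $m$ are odd in $y$. For $y\ge0$, we have $\tanh y\le m\le2$ and $b\tanh(by)-\tanh y\le\beta\tanh y$. Hence
$$g_1+g_2\le-m\,\frac{2-\beta S_{\rm out}S_{\rm in}}{1+S_{\rm out}S}\qquad(y\ge0).\tag{15}$$

We use an elementary comparison. Suppose $\mathrm dY=F\,\mathrm dt+\mathrm dW$ for a continuous path $W$, with $YF\le0$ on $[s,t]$. Considering the last zero of $Y$, if there is one, shows that
$$|Y_t|\le|Y_s|+2\sup_{s\le r\le t}|W_r-W_s|.\tag{16}$$

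**Late times.** On the cone $|y|\le\beta t/8$, the product $S_{\rm out}S$ tends to zero uniformly as $t\to\infty$. Take $t_1$ so large that it is at most $1/2$ there for all $t\ge t_1$. By (15), the full drift $m+\eta(g_1+g_2)$ points toward zero on this part of the cone, for every $\eta\ge1$. Consider the event
$$E=\Big\{1+2\sup_{t_1\le r\le t}|B_r-B_{t_1}|<\beta t/8\ \text{ for all }t\ge t_1\Big\}.$$
It is independent of $Y_{t_1}$, and its probability tends to one as $t_1\to\infty$. Enlarge $t_1$ so that $\mathbb P(E)\ge1/2$. On $E\cap\{|Y_{t_1}|\le1\}$, inequality (16) keeps $Y$ in the cone and gives $Y_t/t\to0$ almost surely.

**Early times.** For $|y|\le1$ and every $t$, we have $S_{\rm out}\le2/q$ and $S_{\rm in}\le4$, so $\beta S_{\rm out}S_{\rm in}\le1$. By (15), there is $c_1(q)>0$ such that $g_1+g_2\le-c_1\tanh y$ on $[0,1]$.

Put $W_t=B_t+\int_0^tm(s,Y_s)\,\mathrm ds$. By (16), the event $E'=\{\sup_{t\le t_1}|W_t|<1/2\}$ implies $|Y_{t_1}|\le1$. Since $|m|\le2$, the process $W$ is a Brownian motion on $[0,t_1]$ under a measure whose density has second moment at most $e^{4t_1}$. Cauchy–Schwarz gives
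$$\mathbb P(E')\ge e^{-4t_1}\,\mathbb P\Big(\sup_{t\le t_1}|B_t|<1/2\Big)^2>0,$$
uniformly in $\eta$. Together with the late-time bound, this proves the first claim.

For the second claim, the inward drift on $1/2\le|y|\le1$ is at least $a_\eta=\eta c_1\tanh(1/2)-2$. Reaching $|Y|=1$ by time $t_1$ therefore requires times $s<t\le t_1$ with
$$|B_t-B_s|\ge\tfrac12+a_\eta(t-s).$$
By uniform continuity of Brownian paths, the probability of this event tends to zero as $\eta\to\infty$. Hence $\liminf_{\eta\to\infty}\mathbb P(\widehat X=0)\ge\mathbb P(E)$. Letting $t_1\to\infty$ completes the proof. ∎
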